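# Dynamic Kernel Laplacian Solvers and the Inverse-Cube Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel graph of a set $P\subset\mathbb R^d$ of $n$ points joins every two points $x,y$ by an edge of weight $f(\|x-y\|_2)$. We give a deterministic data structure that maintains the solution of its Laplacian system while points are inserted, deleted or moved and entries of the right-hand side change. Suppose that $f$ is smooth and decays no faster than $r^{-3}$, that the aspect ratio is polynomial, and that $d=o(\log n/\log\log n)$. Then every update, and every query for a coordinate of the solution to precision $1/\mathrm{poly}(n)$, takes $n^{o(1)}$ worst-case time. In fixed dimension the time is $2^{O(\sqrt{\log n})}$.

The exponent 3 is sharp. For every $\lambda>3$, point sets in the plane with kernel $r^{-\lambda}$ simulate arbitrary bipartite graphs, and every linear data structure needs polynomial time per operation.

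## 1 Introduction

Many computations on a point set reduce to a linear system in the Laplacian $L$ of a kernel graph. Label propagation, electrical flows and commute-time distances are examples. When the data change, one would like to repair the solution without reading all the points again.

Alman, Chu, Schild and Song [ACSS20] began the systematic study of static linear algebra on these graphs. Cao, Deng, Jin, Li, Song, Sun and Weinstein [CDJ+22] asked whether sparsification, multiplication and inversion can be maintained in $n^{o(1)}$ time per point update. They gave a dynamic spectral sparsifier. For inversion they maintain a short random sketch, at a cost polynomial in $1/\epsilon$. The sketch gives no access to the coordinates of the solution. This leaves the following question.

> *For which kernels can the solution of $Lu=b$ itself be maintained, to high precision, in subpolynomial time per point update?*

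Sparsification does not answer it, because a sparsifier of accuracy $1/n$ may be dense. Low-rank update formulas do not answer it either. Moving one point changes the degree of every vertex, so it typically changes $L$ by a matrix of rank $n-1$. At precision $1/\mathrm{poly}(n)$, we know of no earlier algorithm with $o(n)$ update and query time, even for the kernel $1/r$ in the plane.

We show that the answer depends on how fast the kernel decays. The threshold is $r^{-3}$ in every fixed dimension $d\ge2$. The tractable side includes the Coulomb kernel $1/r$ and the Cauchy kernel $1/(1+r^2)$. It also includes $1/r^3$, whose Laplacian maps the positions of equal masses to their gravitational accelerations, up to a constant factor.

### 1.1 Model

**Definition 1.1 (Kernels).** Let $f:(0,\infty)\to(0,\infty)$, scaled so that $f(1)=1$.

- $f$ is *smooth* if there is a constant $\gamma\ge2$ such that, for every $r>0$, $f$ extends holomorphically to the disc $|u-r|\le r/\gamma$ and satisfies $|f(u)|\le2f(r)$ there.
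- $f$ has *decay at most $\lambda$* if $r^\lambda f(r)$ is nondecreasing.

For every real $a\le\lambda$, the kernels $r^{-a}$ and $(1+r^2)^{-a/2}$ qualify after scaling. Increasing $\lambda$ weakens the condition, so we always take $\lambda\ge3$.

**Definition 1.2 (Dynamic kernel Laplacian solver).** At all times, $P\subset[0,\alpha)^d$ has at most $n$ points, with pairwise distances at least 1. Let $L$ be the Laplacian with weights $w_{xy}=f(\|x-y\|_2)$, and let $b\in\mathbb R^P$. An update inserts a point, deletes a point, or changes an entry of $b$. A query names $x\in P$ and receives $(L^\dagger b)_x$ up to additive error $\epsilon\|b\|_2$.

A move is a deletion followed by an insertion. We count exact operations on real numbers, including the floor function. We assume that the first $m$ Taylor coefficients of $u\mapsto f(\sqrt u)$ at a given point cost $\mathrm{poly}(m)$ operations.

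**Definition 1.3 (Linear data structure).** Fix $P$. A solver is *linear* if its registers start at zero when $b=0$, and each update of $b_x$ or query at $x$ runs a list of instructions $z\gets az'+a'z''$. An update receives the new value in a register. The list and its real coefficients may depend arbitrarily on $P$ and $x$, but not on $b$. The cost of an operation is the length of its list.

## 2 Our Results

Our main result is the solver.

**Theorem 2.1 (Informal version of Theorem D.1 and Corollary D.8).** *Let $f$ be smooth with decay at most 3, and let $\alpha,1/\epsilon\le\mathrm{poly}(n)$. There is a deterministic dynamic kernel Laplacian solver whose worst-case time per operation is $2^{O(\sqrt{\log n})}$ for fixed $d$, and $n^{o(1)}$ for $d=o(\log n/\log\log n)$. The same bounds hold for effective resistances, entries of $Lb$, and harmonic extension of a changing set of labels. For decay at most $\lambda>3$, the time grows by a factor $n^{O(d(\lambda-3))}$.*

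The points need not be evenly spread, and $b$ may be dense. Since the solver is deterministic, the updates may be chosen adaptively. The solver is linear, and the next result shows that a polynomial loss above exponent 3 is necessary for such solvers.

**Theorem 2.2 (Informal version of Theorem E.1).** *Let $\lambda>3$ and $f(r)=\Theta(r^{-\lambda})$ for $r\ge1$. On some fixed point sets in $\mathbb R^2$, with $\alpha,1/\epsilon\le\mathrm{poly}(n)$, every linear solver needs time $n^{\Omega((\lambda-3)/\lambda^2)}$ for some operation. This holds with unlimited space and preprocessing.*

Thus, for fixed $d\ge2$ and the kernel $r^{-\lambda}$, the optimal time of a high-precision linear solver is $n^{o(1)}$ when $\lambda\le3$, and $n^{\Theta(\lambda-3)}$ when $3<\lambda\le4$. For unrestricted data structures we give a reduction from online matrix-vector multiplication.

The threshold also appears in the inverse matrix itself, independently of any model of computation.

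**Theorem 2.3 (Informal version of Theorem F.1).** *Fix $d\ge2$ and $f(r)=r^{-\lambda}$. If $\lambda\le3$, every block of $L^\dagger$ between well-separated regions has polylogarithmic approximate rank. If $\lambda>3$, this rank can be polynomial in $n$.*

**Roadmap.** Section 3 explains the ideas and Section 4 concludes. The appendix discusses related work and contains all proofs.

## 3 Technical Overview

### 3.1 Notations

For a matrix $M$, we write $|M|$ for its entrywise absolute value, $\|M\|$ for its largest absolute row sum, and $\|M\|_2$ for its spectral norm. Inequalities $\le$ between matrices or vectors are entrywise, and $\preceq$ is the semidefinite order. The vector $\mathbf 1_Y$ is the indicator of $Y$, and $I_Y=\mathrm{diag}(\mathbf 1_Y)$. A function added to a matrix is added to its diagonal. We put $\mathsf K(z)=f(\|z\|_2)$ and use $\log$ for the binary logarithm.

### 3.2 Why the exponent is 3

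Run the random walk on the kernel graph, and kill it at its first jump longer than $r$. We prove that for decay at most 3, its Green's function decays exponentially on the scale $r\sqrt{\log n}$. This holds in every finite metric space.

For intuition, take $m$ evenly spaced points on a segment of length $O(r)$. The $k$-th neighbor of a point contributes about $f(r)r^2(m/k)^{\lambda-2}$ to the rate of squared displacement, while long jumps occur at rate about $mf(r)$. At $\lambda=3$, the sum over $k$ is harmonic.

A general point set can be far denser than a line near some points. We give length zero to every edge inside such a dense ball. A covering argument shows that these free edges shorten long paths by only a constant factor.

### 3.3 Maintaining the inverse under full-rank updates

We use a hierarchy of grids. Each cell stores polynomial moments of the Green's function killed at its own scale. The jumps restored at the next scale are approximately piecewise polynomial. Hence the moments at that scale follow from one small linear system.

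These moments depend on the degrees, and so on every distant point. However, distant points act on a cell only through a nearly constant function $V$ added to the diagonal. Each cell therefore stores its moments *as polynomials in the coefficients of $V$*, with one table for each approximate size of $V$. A distant update changes the argument at which the table is evaluated. It does not change the table.

### 3.4 Keeping errors from compounding

A norm bound would lose a polynomial factor in accuracy at each level. We instead bound the residual in row $x$ by a small multiple of the expected lifetime of the walk from $x$. Lifetimes add when pieces of a walk are concatenated. A maximum principle then shows that each level loses only a factor proportional to the expansion degree.

### 3.5 Building circuits above the threshold

For $\lambda>3$, a finely spaced line of points conducts much more than it leaks, so it acts as an insulated wire. A coarsely spaced line of heavy clusters is a second kind of wire. Wires of different kinds can cross in the plane almost without interacting. Moving a cluster closer to a fine wire creates a resistor between the two. A grid of such crossings realizes any bipartite graph.

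## 4 Conclusion

For smooth kernels with at most inverse-cube decay, Laplacian systems on arbitrary low-dimensional point sets can be maintained to high precision in subpolynomial time. For faster polynomial decay this is impossible for linear data structures, already in the plane.

Our upper bound is in exact real arithmetic, and we have not analyzed rounding. We also leave open whether polylogarithmic time per point update is possible, and what happens above the threshold when $d=1$.

# Appendix

**Roadmap.** Section A reviews related work and Section B collects basic facts. Section C proves locality of the killed walk. Section D builds the solver. Section E proves the lower bound, and Section F treats the rank of the inverse.

## A Related Work

**Kernel graphs.** The sparsifiers of [ACSS20, CDJ+22] allow high dimension and kernels that are only multiplicatively Lipschitz. At high precision some restriction on dimension is expected. Under SETH, the Cauchy kernel in dimension $\Theta(\log n)$ has no almost-linear static solver at precision $2^{-\mathrm{polylog}\,n}$ [ACSS20, Corollary 1.7]. Our range $d=o(\log n/\log\log n)$ is the one in which the static fast multipole bound $n^{1+o(1)}\log^{O(d)}n$ is almost linear.

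**Dynamic Laplacian solvers.** Sublinear time under edge updates in general graphs was obtained in [DGGP19]. For effective resistances, [CGH+20] achieves $n^{2/3+o(1)}\epsilon^{-O(1)}$ amortized time. Under edge insertions, [GKP+26] achieves subpolynomial amortized time for $\epsilon\ge1/\mathrm{polylog}(n)$. These algorithms are randomized and depend at least polynomially on $1/\epsilon$. The high-precision solver of [ABM25], for graphs of bounded VC-dimension, has near-linear update time and returns the whole solution at each query.

**Fast direct solvers.** Our cell moments come from the fast multipole method [GR87]. Merging compressed inverses level by level is the principle of direct solvers such as [MR05, AD14]. The method of [MDHY14] updates such a factorization when the matrix is unchanged outside a local set of rows and columns. A kernel Laplacian violates this condition. Low-rank structure of inverses is known for discretized elliptic and fractional operators [BH03, KM18]. Here there is no underlying mesh, and the structure holds or fails according to $\lambda$.

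**Long-range walks.** On $\mathbb Z$, exponent 3 is the classical boundary between stable and diffusive behavior. See [CFG08] for long-range walks on random point sets. The last step of Section C is the Combes–Thomas argument [CT73], used with an intrinsic metric in the spirit of [FLW10]. Our contribution there is the construction of that metric on an arbitrary point set. The construction uses a Vitali covering, much as in Cartan's lemma.

## B Preliminary

**Fact B.1.** *Let $A=\Delta-W$, where $\Delta$ is diagonal, $W\ge0$, and $A\mathbf 1\ge t\mathbf 1$ for some $t>0$.*

- *Part 1. $A^{-1}\ge\Delta^{-1}\ge 0$ and $\|A^{-1}\|\le1/t$.*
- *Part 2. If $V$ is complex with $\mathrm{Re}\,V\ge0$, then $|(A+V)^{-1}|\le A^{-1}$. The inverse of a principal submatrix of $A$ is at most the corresponding block of $A^{-1}$.*
- *Part 3. $A^{-1}\mathbf 1\le2(A+tI)^{-1}\mathbf 1$.*

*Proof.* Parts 1 and 2 follow from $A^{-1}=\sum_k(\Delta^{-1}W)^k\Delta^{-1}$ and $A\mathbf 1\ge t\mathbf 1$. For Part 3, use $A^{-1}\mathbf 1=(A+tI)^{-1}(\mathbf 1+tA^{-1}\mathbf 1)$. ∎

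**Fact B.2.** *Let $f$ be smooth, let $z\ne0$, and write $\mathsf K(z+\zeta)=\sum_\beta k_\beta\zeta^\beta$. For $a>0$, put $\mu=3\gamma d^{3/2}a/\|z\|_2$. Then*
$$\sum_{|\beta|=i}|k_\beta|a^i\le2\mathsf K(z)\mu^i .$$
*If $\mu\le1/8$ and $\zeta$ is real with $\|\zeta\|_\infty\le a$, then $\mathsf K(z)\le2\mathsf K(z+\zeta)$, and the Taylor polynomial of degree $m$ has relative error at most $\mu^m$.*

*Proof.* For complex $\zeta$ with $\|\zeta\|_\infty\le\|z\|_2/(3\gamma\sqrt d)$, we have $\sum_i(z_i+\zeta_i)^2=\|z\|_2^2(1+u)$ with $|u|\le1/\gamma$. Since $|\sqrt{1+u}-1|\le|u|$, the function $\mathsf K(z+\zeta)$ is holomorphic and bounded by $2\mathsf K(z)$ on this polydisc. Apply Cauchy's estimate to the at most $d^i$ coefficients of degree $i$. The other claims follow by summing geometric series. ∎

Cauchy's estimate also gives $|f'(r)|\le2\gamma f(r)/r$. Hence $r^{-2\gamma}\le f(r)\le r^{2\gamma}$ for $r\ge1$.

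**Theorem B.3 ([War68]).** *Any $p$ real polynomials of degree at most $D$ in $q\le p$ variables realize at most $(4eDp/q)^q$ sign vectors in $\{-1,1\}^p$.*

## C Locality of the Killed Walk

**Theorem C.1.** *Let $(X,\mathrm d)$ be a metric space with at most $n$ points. Let $w_{xy}=f(\mathrm d(x,y))$, where $f$ has decay at most $\lambda$ and $\lambda\ge3$. Let $W'$ be the weighted adjacency matrix of any set of pairs at distance at most $r$. Let $A=\Delta-W'$, where $\Delta$ is diagonal and $\Delta_{xx}\ge t+\sum_{y\ne x}w_{xy}$ for some $t>0$. Then*
$$A^{-1}(x,y)\le\frac1t\exp\Big(1-\frac{\mathrm d(x,y)}{14\Lambda r}\Big),\qquad\text{where }\Lambda^2=31^\lambda n^{\lambda-3}(1+\ln n).$$

Let $\mathsf B(x,s)$ be the closed ball in $X$, and put $m_x=|\mathsf B(x,31r)|$. For $0<s\le r$, call $\mathsf B(x,s)$ *heavy* if
$$|\mathsf B(x,s)|>\frac{m_xs}{2r}.$$
A *step* is a pair of distinct points at distance at most $r$. Its length $\mathrm{len}(x,y)$ is zero if some heavy ball contains both points, and $\mathrm d(x,y)$ otherwise.

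**Lemma C.2.** *Every path of steps from $x$ to $y$ has length at least $\mathrm d(x,y)/14-r$.*

*Proof.* First consider a path from $x_0$ that is stopped on first reaching distance at least $13r$ from $x_0$. It stays in $\mathsf B(x_0,14r)$. We claim that its length is at least $r$.

For each step of length zero, choose a heavy ball containing it. If there is no such step, the claim is clear. The chosen balls lie in $\mathsf B(x_0,16r)$, and their centers lie in $\mathsf B(x_0,15r)$. Scan them by decreasing radius, and keep each one that is disjoint from those already kept. This gives disjoint balls $\mathsf B(z_i,s_i)$ such that every chosen ball lies in some $\mathsf B(z_i,3s_i)$.

Let $M$ be the total size of the kept balls. They all lie within $31r$ of each $z_i$, so $m_{z_i}\ge M$. Heaviness gives $M>\sum_iMs_i/(2r)$, that is, $\sum_is_i<2r$.

Now map each point to its distance from $x_0$. The intervals spanned by the steps cover $[0,13r]$. Those of the zero-length steps cover measure at most $\sum_i6s_i<12r$. The other steps therefore have total length at least $r$, as claimed.

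Cut a general path greedily into such pieces. Each piece, including the unfinished last one, has endpoints at distance at most $14r$. So there are at least $\mathrm d(x,y)/(14r)-1$ finished pieces. ∎

**Lemma C.3.** *For every $x\in X$,*
$$\sum_{y:\,0<\mathrm d(x,y)\le r}w_{xy}\,\mathrm{len}(x,y)^2\le\Lambda^2r^2\sum_{y:\,\mathrm d(x,y)>r}w_{xy}.$$

*Proof.* If $\mathsf B(x,r)$ is heavy, the left side is zero. Otherwise at least $m_x/2$ points have distance in $(r,31r]$ from $x$. The sum on the right is then at least $31^{-\lambda}f(r)m_x/2$.

Let $s_1\le s_2\le\cdots$ be the lengths of the steps at $x$ that have positive length. The ball $\mathsf B(x,s_k)$ is not heavy, so $k\le m_xs_k/(2r)$. Hence
$$f(s_k)s_k^2\le f(r)r^2\Big(\frac r{s_k}\Big)^{\lambda-2}\le f(r)r^2\Big(\frac{m_x}{2k}\Big)^{\lambda-2}\le f(r)r^2n^{\lambda-3}\,\frac{m_x}{2k},$$
where the first step uses the decay condition and the last uses $\lambda\ge3$. Sum over $k\le n$. ∎

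*Proof of Theorem C.1.* The entry is zero unless $x$ and $y$ are joined by a path of steps. Restrict $A$ to the points joined to $y$, which form a diagonal block. Let $\phi(u)$ be the least length of a path from $y$ to $u$, divided by $\Lambda r$. On every step,
$$|\phi(u)-\phi(u')|\le\frac{\mathrm{len}(u,u')}{\Lambda r}\le1.$$
Let $A_\phi=e^{\phi}Ae^{-\phi}$. For real $v$,
$$\begin{aligned}v^\top A_\phi v&\ge\sum_uv_u^2\Big(\Delta_{uu}-\sum_{u'}W'_{uu'}\cosh(\phi(u)-\phi(u'))\Big)\\&\ge\sum_uv_u^2\Big(t+\sum_{u':\,\mathrm d(u,u')>r}w_{uu'}-\sum_{u'}W'_{uu'}(\phi(u)-\phi(u'))^2\Big)\\&\ge t\|v\|_2^2.\end{aligned}$$
The first step uses $2|v_uv_{u'}|\le v_u^2+v_{u'}^2$, the second uses $\cosh a\le1+a^2$ on $[-1,1]$, and the third is Lemma C.3.

Thus $e^{\phi(x)}A^{-1}(x,y)=A_\phi^{-1}(x,y)\le1/t$. By Lemma C.2, $\phi(x)\ge\mathrm d(x,y)/(14\Lambda r)-1$. ∎

## D Fully Dynamic Laplacian Solver

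We solve a more general problem. Each point carries labels $\sigma_x\in[0,1/\epsilon]$ and $b_x,c_x\in\mathbb R$. An update inserts, deletes or relabels one point.

**Theorem D.1 (Formal version of Theorem 2.1).** *Let $f$ be smooth with decay at most $\lambda$, where $\lambda\ge3$. Let $\alpha\ge1$ and $\epsilon\in(0,1/2)$. There is a deterministic data structure that supports updates and the following query: given $s\in[\epsilon,1/\epsilon]$, return $c^\top\widetilde Gb$, where $\widetilde G$ depends only on $P,\sigma,s$ and*
$$\|\widetilde G-(L+\sigma+sI)^{-1}\|_2\le\epsilon .$$
*With $\ell=\Theta(\log(nd\alpha/\epsilon))$, each operation takes worst-case time*
$$\mathcal T=n^{O(d(\lambda-3))}\cdot\exp\Big(O\big(\sqrt{d\ell\log(2d)}+d\log(d\ell)\big)\Big).$$
*Initialization time and space are $O(n\mathcal T)$. The constant in the first exponent is absolute. The others depend on $\gamma$ and $\lambda$.*

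### D.1 Definitions

**Parameters.** For a large constant $C=C(\gamma,\lambda)$, set
$$U=(2nd\alpha/\epsilon)^{4\gamma},\qquad\ell=\log U,\qquad B=\big\lceil(d\ell)^C\,2^{\sqrt{\ell\log(2d)/d}}\big\rceil,$$
$$h=4+\lceil\log_B\alpha\rceil,\qquad m=h+\lceil9\log_BU\rceil,\qquad\rho=B^5\lceil n^{(\lambda-3)/2}\rceil,$$
$$\theta=\frac1{4h+4},\qquad\eta=B^{-m},\qquad\delta_j=B^jU^6\eta .$$
Then $1/U\le w_{xy}\le U/(2n)$ and $\delta_h\le U^{-3}$. Since $m=O(\ell)$, we can choose $C$ so that
$$B\ge\max\big\{48\gamma d^{3/2},\ 55(m+1),\ 1+m\ln B,\ 28\cdot31^{\lambda/2}\sqrt{1+\ln n}\big\}.\tag1$$

**Cells.** For $0\le j\le h$, the cells of level $j$ are the half-open grid cubes of side $r_j=B^{j-4}$. One cell of level $h$, the root, contains $P$. Let $Q$ be a cell of level $j$, with center $z_Q$. We write $Q[k]$ for $Q$ enlarged by $kr_j$ in each coordinate direction. Its *frame* is $Q[3\rho]$ and its *territory* is $Q[\rho B^3]$. Put $X_Q=P\cap Q[3\rho]$.

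If $R$ has level $j+1$ and $Q\subset R[\rho]$, then the frame of $Q$ lies in $R[2\rho]$, and the territory of $Q$ lies in that of $R$.

Two points are *$j$-near* if one lies in $Q[B^2]$, where $Q$ is the level-$j$ cell of the other. Such points are at distance at most $B^3r_j$, and they are also $(j+1)$-near. Let $W_j$ be the weighted adjacency matrix of the $j$-near pairs. Then $W_0=0$, and $W_h$ contains every edge.

**Definition D.2 (Local matrix).** For $Q$ of level $j$ and a function $V$ on $X_Q$, let
$$A_Q(V)=\sigma+D_Q+V-W_j,\quad\text{restricted to }X_Q.$$
Here $D_Q(x)$ is the total weight from $x$ to the other points in the territory of $Q$. For a constant $t>0$, put $\tau_{Q,t}=A_Q(t)^{-1}\mathbf 1$.

Let $\mathcal G_j$ consist of the numbers $(1+\theta/B)^i/U$, for integers $i\ge0$, that are at most $2(h+1-j)U$. There are $B^{O(1)}$ of them, all in $[1/U,U^2]$. By Fact B.1,
$$\frac1{2U^2}\le\tau_{Q,t}\le U\qquad\text{for }t\in\mathcal G_j.\tag2$$

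**Definition D.3 (Potentials).** A *potential* is a complex polynomial of degree at most $m$ on $\mathbb R^d$. Let $\xi$ be the translated and scaled coordinates in which the frame of $Q$ is $[-1,1)^d$. Put $\mathrm{wt}(\beta)=\max(1,|\beta|)$ and
$$\Big\|\sum_\beta v_\beta\xi^\beta\Big\|_Q=\sum_\beta B^{\mathrm{wt}(\beta)}|v_\beta|.$$
For $Q$ of level $j$ and $t\in\mathcal G_j$, a potential $V$ is *$(Q,t)$-admissible* if $\|V-t\|_Q\le(h+1-j)\theta t$.

An admissible potential satisfies $|V-t|\le t/4$ on the frame. Hence $|A_Q(V)^{-1}|\le A_Q(t/2)^{-1}$.

**Jets.** Regard the coefficients $v_\beta$ of $V-t$ as variables of weight $\mathrm{wt}(\beta)$. The weight of a monomial is the sum of the weights of its factors. The *jet* of a function analytic at $v=0$ is the part of its Taylor series of weight at most $m$. Real jets form a ring $\mathcal A$ under truncated multiplication, and taking jets respects sums, products and inverses.

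There are at most $(d+1)^i$ variables of weight $i$. So there are at most $(2d+2)^k$ sequences of variables of total weight $k$, and
$$\dim\mathcal A\le(2d+2)^{m+1}.\tag3$$

### D.2 The Data Structure

Let $\Phi_j$ be the matrix with rows indexed by $P$ and the following columns for each nonempty cell $Q$ of level $j$: the functions $x^\beta\mathbf 1_Q(x)$ with $|\beta|\le m$, and the function $b_x\mathbf 1_Q(x)$. Define $\Psi_j$ in the same way, with $c$ in place of $b$. We restrict these matrices to the points and cells in use without changing notation.

For each nonempty cell $Q$ of level $j$ and each $t\in\mathcal G_j$, we will define a matrix $G_{Q,t}(V)$. Its rows are indexed by $P\cap Q$, its columns by $X_Q$, and its entries are polynomials in $\mathcal A$. This matrix is never stored. Below, $I^Q$ denotes the corresponding rows of the identity.

**Definition D.4 (Invariant).** The matrix $G_{Q,t}$ is *accurate* if its columns outside $Q[2\rho]$ vanish and, for every $(Q,t)$-admissible $V$,
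$$\big|G_{Q,t}(V)A_Q(V)-I^Q\big|\,\mathbf 1\le\delta_j\,\tau_{Q,t}\quad\text{on }P\cap Q.$$

**Members.** The nonempty cells are kept in balanced search trees. Each cell $Q$ stores

- its moments $\sum_{y\in P\cap Q}y^\beta$, for $|\beta|\le m$;
- its tables $\mathrm{Tab}(Q,t)=\Psi_j^\top G_{Q,t}\Phi_j$, for $t\in\mathcal G_j$. These are matrices over $\mathcal A$.

### D.3 Merging One Level

Fix a nonempty cell $R$ of level $j+1$ and $t\in\mathcal G_{j+1}$. For a nonempty cell $Q\subset R[\rho]$ of level $j$, let $F_Q(x)=\sum_yw_{xy}$. The sum is over the points in the territory of $R$ but outside that of $Q$.

**Lemma D.5 (Far field).** *From $t$ and the level-$j$ moments in the territory of $R$, one can compute a real potential $\widetilde F_Q$ and a value $t_Q\in\mathcal G_j$ such that:*

- *Part 1. $|F_Q-\widetilde F_Q|\le\eta U$ on $X_Q$.*
- *Part 2. If $V$ is $(R,t)$-admissible, then $V+\widetilde F_Q$ is $(Q,t_Q)$-admissible.*

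*Proof.* Let $y$ be a point in the sum, let $Q'$ be its level-$j$ cell, and put $z=z_Q-z_{Q'}$. Let $p_y(x)$ be the degree-$m$ Taylor polynomial of $\mathsf K$ at $z$, evaluated at $x-y$. Put $\widetilde F_Q=\sum_yp_y$. The sum over $y\in Q'$ is determined by the moments of $Q'$.

We have $\|z\|_2\ge\rho B^3r_j$. Each coordinate of $x-y-z$ is an affine function of $\xi$ whose coefficients have absolute sum at most $4\rho r_j$. By (1), Fact B.2 applies with $\mu\le1/(4B^2)$. This proves Part 1, and it also gives
$$\|p_y-\mathsf K(z)\|_Q\le2\mathsf K(z)\sum_{i\ge1}(B\mu)^i\le\mathsf K(z)/B\le\theta\,\mathsf K(z).$$

Let $t^*=t+\sum_y\mathsf K(z)$, which is at most $t+U$. Round it up to a number $t_Q$ of the form $(1+\theta/B)^i/U$. Then
$$t_Q\le(1+\theta)(2(h-j)+1)U\le2(h+1-j)U,$$
so $t_Q\in\mathcal G_j$. Also $\|t_Q-t^*\|_Q\le\theta t_Q$.

The frame of $Q$ lies in the frame of $R$. So a monomial in the coordinates of $R$ becomes, in the coordinates of $Q$, a polynomial of no larger degree whose coefficients have absolute sum at most 1. Therefore $\|V-t\|_Q\le\|V-t\|_R\le(h-j)\theta t$. Adding the three bounds,
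$$\|V+\widetilde F_Q-t_Q\|_Q\le(h-j)\theta t^*+\theta t_Q\le(h+1-j)\theta t_Q.\qquad∎$$

Write $X=X_R$ and $Y=P\cap R[\rho]$. On $X$, put
$$N=W_{j+1}-W_j,\qquad A(V)=A_R(V),\qquad A^-(V)=A(V)+N.$$
Whether $N_{xy}\ne0$ depends only on the level-$j$ cells $Q,Q'$ of $x,y$. Form $\widetilde N$ by replacing each nonzero entry by the degree-$m$ Taylor polynomial of $\mathsf K$ at $z_Q-z_{Q'}$, evaluated at $x-y$. Fact B.2 applies with $a=r_j$ and $\mu\le1/B$. Hence
$$\|\widetilde N-N\|\le\eta U,\qquad\widetilde N=\Phi_jT\Psi_j^\top .$$
Here $T$ holds the coefficients of these polynomials. Its rows for $b$ and its columns for $c$ are zero.

Define an $X\times X$ matrix $H(V)$ as follows. Its rows in each level-$j$ cell $Q\subset R[\rho]$ are $G_{Q,t_Q}(V+\widetilde F_Q)$, padded with zeros. Its rows outside $Y$ are zero. Put
$$J=H\widetilde N,\qquad\widehat G(V)=(I-J)^{-1}H .$$

**Lemma D.6 (Merging).** *Suppose that all matrices of level $j$ are accurate. For every $(R,t)$-admissible $V$, the matrix $I-J$ is invertible and*
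$$|\widehat G(V)A(V)-I|\,\mathbf 1\le27\delta_j\,\tau_{R,t}\quad\text{on }P\cap R.$$

*Proof.* Define
$$\tau^-=A^-(t/2)^{-1}\mathbf 1,\qquad\tau=A(t/2)^{-1}\mathbf 1,\qquad\Pi=A^-(t/2)^{-1}N .$$
We have $\Pi\ge0$, and $\Pi\mathbf 1\le\mathbf 1$ because $A^-(t/2)\mathbf 1\ge N\mathbf 1$. The identity $A^-(t/2)\tau=\mathbf 1+N\tau$ gives $\Pi\tau=\tau-\tau^-$. By Fact B.1, $\tau^-\ge1/(2U^2)$ and $\tau\le2\tau_{R,t}\le2U$.

**Residual of $H$.** The principal submatrix of $A^-(V)$ on $X_Q$ is $A_Q(V+F_Q)$. Lemma D.5, applied to the constant potential $t$, gives $t/2+F_Q\le2t_Q$ on $X_Q$. By Parts 3 and 2 of Fact B.1,
$$\tau_{Q,t_Q}\le2A_Q(2t_Q)^{-1}\mathbf 1\le2\tau^-\quad\text{on }X_Q.$$

Accuracy and (2) give $\|H\|\le(1+\delta_jU)\cdot2U\le4U$. So multiplying $H$ by a matrix of norm at most $\eta U$ produces absolute row sums at most $4U^2\eta\le\delta_0\tau^-$.

The rows of $A^-(V)$ indexed by points of $Q[2\rho]$ are supported in $X_Q$. Hence padding with zeros creates no further residual. Combining these observations,
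$$HA^-(V)=I_Y+E,\quad|E|\mathbf 1\le3\delta_j\tau^-,\qquad J=HN+E',\quad|E'|\mathbf 1\le\delta_j\tau^-,$$
where $E$ and $E'$ have zero rows outside $Y$. It follows that
$$J=I_YA^-(V)^{-1}N+\big(EA^-(V)^{-1}N+E'\big).\tag4$$
The first term is at most $\Pi$ in absolute value. The term in parentheses has absolute row sums at most $4\delta_j\tau^-$. It also follows that
$$HA(V)=(I-J)+E'',\qquad E''=E+E'-I_{X\setminus Y}.\tag5$$

**A supersolution.** Put $e=\mathbf 1_{X\setminus Y}$ and $g=e+A(t/2)^{-1}Ne$. Then $A^-(t/2)(g-e)=Ng$, so $\Pi g=g-e\le g$. Hence $p=\min(\mathbf 1,g)$ satisfies $\Pi p\le p$, and $p=1$ outside $Y$.

Let $\psi=p+13\delta_j\tau$. Then $0<\psi\le2$. On $Y$, equations (4) and (5) give
$$|J|\psi+|E''|\mathbf 1\le\Pi\psi+12\delta_j\tau^-\le p+13\delta_j(\tau-\tau^-)+12\delta_j\tau^-<\psi.$$
Outside $Y$, the left side equals 1, which is again less than $\psi$.

So $|J|$ has spectral radius below 1, and $I-J$ is invertible. By (5),
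$$|\widehat GA(V)-I|\mathbf 1\le\sum_{k\ge0}|J|^k|E''|\mathbf 1\le\sum_{k\ge0}|J|^k(\psi-|J|\psi)=\psi .$$

**The boundary term.** Let $x\in P\cap R$. The support of $Ne$ is at distance at least $(\rho-B^3)r_{j+1}\ge\rho r_{j+1}/2$ from $x$. Apply Theorem C.1 to $A(t/2)$ on $X$, with $r=B^3r_{j+1}$. By (1), each entry of $A(t/2)^{-1}$ from $x$ to that support is at most $2U\exp(1-B)\le2U\eta$. Therefore
$$p(x)\le2nU^2\eta\le\delta_0\tau_{R,t}(x),$$
and so $\psi(x)\le27\delta_j\tau_{R,t}(x)$. ∎

### D.4 Truncation

For $R$ of level $j+1$, define $G_{R,t}$ to be the jet of the rows of $\widehat G(V)$ in $R$. For $R$ of level 0, use the same definition with $\widehat G(V)=A_R(V)^{-1}$, which is diagonal.

**Lemma D.7.** *Every $G_{R,t}$ is accurate.*

*Proof.* We use induction on the level. The support condition is clear at level 0. At higher levels it holds because the columns of $H$ outside $R[2\rho]$ vanish.

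Fix an admissible $V=t+\sum_\beta v_\beta\xi^\beta$. For $\zeta\in\mathbb C$, put
$$V^\zeta=t+\sum_\beta\zeta^{\mathrm{wt}(\beta)}v_\beta\xi^\beta .$$
This potential is admissible for $|\zeta|\le1$. For $|\zeta|\le B$, it satisfies $|V^\zeta-t|\le t/4$ on the frame. Hence
$$M(\zeta)=A_R(V^\zeta)^{-1}A_R(V)=I+A_R(V^\zeta)^{-1}(V-V^\zeta)$$
is analytic with norm at most 2 on $|\zeta|\le B$. Also $M(1)=I$.

Let $E(\zeta)=I^R\big(\widehat G(V^\zeta)A_R(V^\zeta)-I\big)$. Then
$$I^R\,\widehat G(V^\zeta)A_R(V)=I^RM(\zeta)+E(\zeta)M(\zeta).$$
Sum the Taylor coefficients of orders $0,\dots,m$ in $\zeta$ on both sides.

- The left side gives $G_{R,t}(V)A_R(V)$.
- The term $I^RM(\zeta)$ gives $I^R$, up to an error of norm at most $2\sum_{i>m}B^{-i}\le\eta$. By (2), this is at most $\delta_0\tau_{R,t}$ in every row.
- The term $E(\zeta)M(\zeta)$ vanishes at level 0. At level $j+1$, Lemma D.6 shows that it is analytic on $|\zeta|\le1$, with absolute row sums at most $54\delta_j\tau_{R,t}$. By Cauchy's formula, each Taylor coefficient satisfies the same bound.

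This settles level 0. At level $j+1$, inequality (1) gives $54(m+1)\delta_j+\delta_0\le\delta_{j+1}$. ∎

### D.5 Algorithm

**Algorithm 1.** Build$(R,t)$, for $R$ of level $j+1$. All arithmetic is in $\mathcal A$.

1. Compute $T$. Set $S\gets0$, with one block row and one block column for each nonempty level-$j$ cell in the frame of $R$.
2. For each nonempty level-$j$ cell $Q\subset R[\rho]$, compute $\widetilde F_Q$ and $t_Q$. Set block row $Q$ of $S$ to $\mathrm{Tab}(Q,t_Q)$ evaluated at $V+\widetilde F_Q$.
3. Compute $(I-ST)^{-1}S$.
4. Add together the block rows of the children of $R$, and add together block columns that have the same parent. Store the result as $\mathrm{Tab}(R,t)$.

A nonempty cell of level 0 contains a single point $x$. Its table is computed directly from the jet of $1/(\sigma_x+D_R(x)+V(x))$.

**Algorithm 2.** Operations.

- Update$(x)$: Update the moments of the cells containing $x$. For $j=0,\dots,h$ in order, rebuild all tables of the nonempty level-$j$ cells whose territory contains $x$.
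- Query$(s)$: Round $s$ up to $t\in\mathcal G_h$. Return the $(c,b)$ entry of $\mathrm{Tab}(\mathrm{root},t)$, evaluated at the constant potential $s$.

*Proof of Theorem D.1.*

**Correctness.** Step 2 computes the jet of $S=\Psi_j^\top H\Phi_j$. We have $\det(I-ST)=\det(I-J)\ne0$ and $\Psi_j^\top(I-J)=(I-ST)\Psi_j^\top$. Therefore
$$(I-ST)^{-1}S=\Psi_j^\top\widehat G\,\Phi_j .$$
Each column of $\Phi_{j+1}$ or $\Psi_{j+1}$ is the sum of the corresponding columns of the children. So Build computes $\mathrm{Tab}(R,t)$ exactly.

By induction, a table depends only on the points and labels in its territory. Hence Update restores every table.

At the root, $A_R(s)=L+\sigma+sI$, and the constant $s$ is admissible. Let $\widetilde G=G_{R,t}(s)$. Lemma D.7 and (2) give
$$\|\widetilde G-A_R(s)^{-1}\|\le\delta_hU\cdot2U\le2/U.$$
The error in spectral norm is at most $2\sqrt n/U\le\epsilon$.

**Running time.** An update rebuilds $(\rho B)^{O(d)}$ tables, and each one involves $(\rho B)^{O(d)}$ cells. Step 2 substitutes affine functions of $v$ into polynomials of degree at most $m$. Step 3 inverts one real matrix and sums a Neumann series with $m+1$ terms. The number of monomials $x^\beta$ is at most $\dim\mathcal A$. By (3), the total time is
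$$\big((\rho B)^d(2d+2)^m\big)^{O(1)}.$$
Substituting $m=O(1+\ell/\log B)$ and the values of $\rho$ and $B$ gives $\mathcal T$. Initialization consists of at most $n$ insertions. ∎

**Corollary D.8.** *Within the bounds of Theorem D.1, one can maintain:*

- *Part 1. Entries of $Zb$, where $\|Z-L^\dagger\|_2\le\epsilon$. This solver is linear.*
- *Part 2. The effective resistance of any queried pair, within a factor $1\pm\epsilon$.*
- *Part 3. Entries of $Lb$, within $\epsilon\|b\|_2$.*
- *Part 4. Entries of the harmonic extension of values in $[-1,1]$ on a changing nonempty subset of $P$, within $\epsilon$.*

*Proof.* Run Theorem D.1 with accuracy $U^{-10}$, where $U$ is computed from the given $\epsilon$. This changes $\ell$ by a constant factor. To read entry $x$, set $c=\mathbf 1_{\{x\}}$, query, and reset $c=0$. The nonzero eigenvalues of $L$ lie in $[1/U,U]$. In Parts 1–3, take $\sigma=0$.

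For Part 1, take $s=U^{-5}$ and $Z=\widetilde G-\mathbf 1\mathbf 1^\top/(s|P|)$, maintaining $\mathbf 1^\top b$ separately. The error is at most $2U^{-3}$. The matrix $ST$ does not involve $b$. So Build obtains the $b$-columns of a table from those of the level below by linear instructions whose coefficients do not depend on $b$.

Part 2 follows by taking $b=c=\mathbf 1_{\{x\}}-\mathbf 1_{\{y\}}$, since resistances are at least $1/U$.

For Part 3, take $s=U^4$ and use $\|sI-s^2(L+sI)^{-1}-L\|_2\le U^2/s$.

For Part 4, let $u$ be the harmonic extension. Put $\sigma=U^3$ on the labeled points and $\sigma=0$ elsewhere. Take $b=\sigma u$, which involves only the given values, and $s=U^{-5}$. With $A=L+\sigma+sI$,
$$u-A^{-1}b=A^{-1}(Lu+su).$$
The vector $Lu$ is supported on the labeled points, so $|Lu|\le U^{-2}\sigma$. Moreover $A^{-1}\sigma\le\mathbf 1$. Each entry of $A^{-1}$ is at most $2U$, because each point reaches the ground through resistance at most $U+U^{-3}$. The error is thus at most $U^{-2}+2nU^{-4}$. Replacing $A^{-1}$ by $\widetilde G$ adds at most $\sqrt n\,U^{-7}$. ∎

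## E Lower Bound Above the Threshold

Symbols in this section are independent of those in Section D. Throughout, $\lambda>3$ is fixed and $f(r)=\Theta(r^{-\lambda})$ for $r\ge1$.

**Theorem E.1 (Formal version of Theorem 2.2).** *The following hold in $\mathbb R^2$, for suitable $\alpha,1/\epsilon\le\mathrm{poly}(n)$, even if only $b$ is updated.*

- *Part 1. There is an absolute constant $c_0>0$ such that, for infinitely many $n$, some $n$-point set forces every linear solver to have an operation of cost at least $n^{c_0(\lambda-3)/\lambda^2}$.*
- *Part 2. Suppose some solver has polynomial preprocessing time and $n^{o(1)}$ time per operation. Then every matrix in $\{0,1\}^{k\times k}$ can be preprocessed in polynomial time so that its product with any $0/1$ vector takes time $k^{1+o(1)}$.*

Part 2 concerns the online problem of [HKNS15], and its conclusion is almost linear time per vector.

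### E.1 Simulating a Graph in the Plane

**Lemma E.2.** *Let $\Gamma$ be a connected unweighted bipartite graph with $N$ vertices on each side, and let $S\ge4N$ be an integer. There are a point set $P\subset\mathbb R^2$, a terminal $s_u\in P$ for each vertex $u$, and a number $g>0$ such that the effective resistances satisfy*
$$|g\,R_P(s_u,s_v)-R_\Gamma(u,v)|=O(N^6/S).$$
*Here $|P|$ depends only on $N$ and $S$, and $|P|,\alpha\le S^{O(\lambda^2/(\lambda-3))}$.*

*Proof.* **Construction.** Let $H=\lceil S^{2(\lambda+1)/(\lambda-3)}\rceil$ and $M=\lceil H^{(\lambda-1)/2}\rceil$. For $i,j\in[N]$, define:

- *Row $i$* consists of the points $(p,iH)$, for integers $0\le p\le(N+1)SH$.
- *Bead $(i,j)$* consists of the points $(jSH+q/M,\ iH+a_{ij})$, for integers $0\le q<M$. Here $a_{ij}=H/S$ if $ij\in\Gamma$, and $a_{ij}=H/2$ otherwise.
- *Column $j$* is the union over $i$ of the beads $(i,j)$.

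We call the rows and columns *wires*. They correspond to the vertices of $\Gamma$. The terminal of row $i$ is $(0,iH)$, and the terminal of a column is any of its points.

Finally, dilate by $M$, so that all distances are at least 1. We work in the undilated coordinates and omit the common factor $M^{-\lambda}$ from all weights. With $\nu=H^{(3-\lambda)/2}=\Theta(S^{-\lambda-1})$, we have
$$M^2H^{-\lambda}=\Theta(1/H),\qquad MH^{1-\lambda}=\Theta(\nu/H),\qquad H^{2-\lambda}=\nu^2/H.$$

**Intended edges.** For $ij\in\Gamma$, let $g$ be the total weight between bead $(i,j)$ and the points $(p,iH)$ with $|p-jSH|\le H$. By translation invariance, $g$ does not depend on $ij$. A point at height $a\ge1$ above the middle of a row segment of length at least $2a$ has total weight $\Theta(a^{1-\lambda})$ to it. Thus
$$g=\Theta\big(M(H/S)^{1-\lambda}\big)=\Theta\big(1/(S^2H)\big).$$

**Leakage.** We bound the total weight of all other edges between distinct wires.

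- Between beads and rows, every remaining edge has vertical extent at least $H/2$ or horizontal extent at least $H$. Their weight is $O(N^3MH^{1-\lambda})=O(N^3\nu/H)$.
- Between rows, the weight is $O(N^3SH\cdot H^{1-\lambda})=O(N^3S\nu^2/H)$.
- Between columns, it is $O(N^4M^2(SH)^{-\lambda})=O(N^4S^{-\lambda}/H)$.

The total is $O(gN^4/S)$.

**Resistance inside a wire.** Any two points of a row are joined by a path of resistance $O(NSH)$. In a column, spread a unit flow evenly over the first bead, move it uniformly from bead to bead, and collect it in the last bead. Spreading and collecting cost energy $O(1)$, and each move costs $O(H^\lambda/M^2)=O(H)$. So every wire has resistance diameter $D=O(NSH)=O(N/(gS))$.

**Comparison.** Contract every wire to obtain a graph $\overline\Gamma$. Resistances in $\Gamma$ are at most $2N$, so the Laplacian of any single unit edge is $\preceq2NL_\Gamma$. The leakage bound gives
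$$gL_\Gamma\preceq L_{\overline\Gamma}\preceq(1+O(N^5/S))\,gL_\Gamma .$$
Hence $|gR_{\overline\Gamma}-R_\Gamma|=O(N^6/S)$.

Contraction does not increase resistance, so $R_{\overline\Gamma}(u,v)\le R_P(s_u,s_v)$. Conversely, place the unit electrical flow of $\overline\Gamma$ on the edges between wires. This flow is acyclic, so at most one unit passes through each wire. By convexity, it can be routed inside each wire with energy at most $D$. Therefore $R_P(s_u,s_v)\le R_{\overline\Gamma}(u,v)+2ND$, and $2NDg=O(N^2/S)$. ∎

### E.2 Encoding a Matrix

**Lemma E.3.** *Let $k$ be large and $C\in\{0,1\}^{k\times k}$. There are a point set in the plane with $n,\alpha\le k^{O(\lambda^2/(\lambda-3))}$, a scalar $\kappa$ with $|\kappa|\le\mathrm{poly}(n)$, and vectors $c_i,b_j$ such that*
$$|\kappa\,c_i^\top L^\dagger b_j-C_{ij}|\le\frac1{5k}\qquad\text{for all }i,j\in[k].$$
*Each $c_i$ is the difference of the indicators of two row terminals. Each $b_j$ is such a difference for two column terminals. The size $n\ge k$ depends only on $k$.*

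*Proof.* Let $N=160k^3$. Obtain $\Gamma$ from $K=K_{N,N}$ by deleting the edges $ij$ with $C_{ij}=1$. Then $L_\Gamma=L_K-L_C$, where $\|L_C\|_2\le2k$. So $\Gamma$ is connected and $\|L_\Gamma^\dagger\|_2\le2/N$.

Let $c_i$ be the indicator of row vertex $i$ minus that of row vertex $N$. Define $b_j$ in the same way on the column side. These are eigenvectors of $L_K$ with eigenvalue $N$, and $c_i^\top b_j=0$. Applying the resolvent identity twice,
$$N^2c_i^\top L_\Gamma^\dagger b_j=c_i^\top L_Cb_j+c_i^\top L_CL_\Gamma^\dagger L_Cb_j .$$
The first term equals $-C_{ij}$. The second has absolute value at most $16k^2/N=1/(10k)$.

Apply Lemma E.2 with $S=N^9$, and move $c_i,b_j$ to the terminals. In any connected graph, vectors $c,b\perp\mathbf 1$ satisfy
$$c^\top L^\dagger b=-\tfrac12\sum_{u,v}c_ub_vR(u,v).$$
Hence $N^2|g\,c_i^\top L^\dagger b_j-c_i^\top L_\Gamma^\dagger b_j|=O(1/N)$, which is at most $1/(10k)$ for large $k$. Take $\kappa=-N^2g$. ∎

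*Proof of Theorem E.1.* Use the point set of Lemma E.3, with $\epsilon=1/(20k(1+|\kappa|))$. Given $v$, set $b=\sum_jv_jb_j$ using $k+1$ updates. Then estimate all the values $\kappa\,c_i^\top L^\dagger b$ using $k+1$ queries.

For $v\in\{0,1\}^k$, we have $\|b\|_2\le2k$, so each estimate is within $2/5$ of $(Cv)_i$. Rounding proves Part 2.

For Part 1, suppose that for every $C$ there is a linear solver of cost at most $T$, where $T\ge1$. Started from $b=0$, the procedure above is a linear straight-line program in $v$, of length $s=O(kT)$. It computes $C'v$ for some matrix $C'$. Taking $v$ to be a unit vector shows that $|C'_{ij}-C_{ij}|<1/2$. Thus the signs of the $k^2$ numbers $C'_{ij}-1/2$ determine $C$.

Suppose $2s\le k^2$, since otherwise $T=\Omega(k)$. There are $k^{O(s)}$ ways to wire the program. For each wiring, the entries of $C'$ are polynomials of degree at most $s$ in the $2s$ coefficients. By Theorem B.3, each wiring accounts for at most $(2ek^2)^{2s}$ matrices $C$.

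Therefore $2^{k^2}\le k^{O(s)}$, so $T=\Omega(k/\log k)$. The bound on $n$ in Lemma E.3 finishes the proof. ∎

## F The Rank of the Inverse

A *separated block* of $L^\dagger$ has its rows in a ball $\mathsf B$ and its columns outside the concentric ball $2\mathsf B$. Its *$\epsilon$-rank* is the least rank of a matrix that approximates it entrywise within $\epsilon$.

**Theorem F.1 (Formal version of Theorem 2.3).** *Fix $d\ge2$.*

- *Part 1. If $f$ is smooth with decay at most 3, every separated block has $\epsilon$-rank $\log^{O(d)}(n\alpha/\epsilon)$.*
- *Part 2. If $f(r)=\Theta(r^{-\lambda})$ for $r\geq 1$, with $\lambda>3$, some separated blocks have $\epsilon$-rank $n^{\Omega((\lambda-3)/\lambda^2)}$, with $\alpha,1/\epsilon\le\mathrm{poly}(n)$.*

*Proof.* **Part 1.** Take $U$ and $\ell$ as in Section D, and let $A=L+U^{-4}I$. Up to a matrix of rank one, $A^{-1}$ is within $U^{-2}$ of $L^\dagger$.

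Let $r$ be the radius of $\mathsf B$ divided by $C\ell^{3/2}$, for a large constant $C$. Take a grid of side $r/(48\gamma d^{3/2})$. Let $W''$ hold the weights of the pairs whose cell centers are more than $r/2$ apart. All other pairs are at distance at most $r$. With $A'=A+W''$,
$$A^{-1}=A'^{-1}+A'^{-1}W''A^{-1}.$$
Each factor has norm at most $U^4$. We make two changes to the right side.

First, by Theorem C.1, the entries of $A'^{-1}$ from $\mathsf B$ to the complement of $2\mathsf B$ are at most $U^{-20}$. Set them to zero. The block of the first term then vanishes, and the block of the second term uses only rows of $W''$ in $2\mathsf B$.

Second, by Fact B.2, each column of $W''$ agrees on each cell with a polynomial of degree $O(\ell)$, up to relative error $U^{-20}$. Replace it by that polynomial. Since $2\mathsf B$ meets $\ell^{O(d)}$ cells, the rows in use now have rank $\ell^{O(d)}$. The total error is less than $\epsilon$.

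**Part 2.** Apply Lemma E.3 with $C=I_k$. In the undilated coordinates, the row terminals lie within $NH$ of the origin. The column terminals lie at distance at least $SH>2NH$. So these terminals define a separated block.

Suppose $Z$ approximates this block within $\epsilon=1/(20k(1+|\kappa|))$. Then the matrix $(\kappa\,c_i^\top Zb_j)_{i,j}$ is entrywise within $2/(5k)$ of $I_k$. It is strictly diagonally dominant, so $\operatorname{rank}Z\ge k$. ∎
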